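# The Time to Observe k Copies of a Structure in an Imperfectly Observed Network

Claude

*Autonomous unpublished manuscript*

**Abstract** Observe the edges of a finite weighted graph at the times of independent Poisson processes, and let $T_k$ be the time needed to collect $k$ edge-disjoint copies of some structure. For spanning trees and triangles, $\mathrm{s.d.}(T_k)/\mathbb ET_k\to0$ uniformly over networks. Aldous and Li asked about other structures. We show that uniformity fails for Hamilton cycles: the supremum over networks tends to an explicit constant, about $0.32$, and no structure does worse. Over all structures with at most $r$ edges per copy, the supremum tends to zero if $2^r=o(k)$, but not if $r\ge12\log k$. For triangles it has order $k^{-1/2}$. We also prove Aldous's conjecture that the time to become $k$-edge-connected is uniformly concentrated, with the best possible bound $k^{-1/2}$.

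**Keywords** network · stopping time · weak concentration · packing

**Mathematics Subject Classification** 60J27 · 60E15 · 05C80

## 1 Introduction

An unknown rate can be measured in two ways.

*Fix the time.* Count the events seen by a given deadline. The relative accuracy then depends on the unknown rate.

*Fix the count.* Wait for the $k$th event. For a Poisson process, the standard deviation of the waiting time is $k^{-1/2}$ times its mean, whatever the rate.

Aldous [1] and Aldous and Li [2] apply the second method to networks, where an "event" is the appearance of one more copy of a structure. The waiting time estimates its own mean, which is a functional of the network, and one hopes for accuracy that does not depend on the network. This article examines how far that hope is justified.

### 1.1 The framework

A *network* is a finite simple graph with edge-set $\mathcal E$ and weights $w_e>0$. Write $w_v$ for the total weight at vertex $v$. Let $M_e(t)$ be independent Poisson processes of rates $w_e$, and regard $\mathbf M(t)=(M_e(t))$ as a multigraph. For a multigraph $\mathbf m$, write $\mathbf m+e$ for the result of adding a copy of $e$, and $\mathbf m+F$ for the result of adding a copy of each edge of $F$.

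A *structure* is a nonempty family $\mathcal F$ of nonempty subsets of $\mathcal E$. Examples are the triangles, the Hamilton cycles, and the *$r$-stars* (sets of $r$ distinct edges with a common vertex). Let $N(\mathbf m)$ be the largest number of members of $\mathcal F$, repeats allowed, that together use each edge $e$ at most $m_e$ times. Then
$$0\le N(\mathbf m+e)-N(\mathbf m)\le1,\qquad N(\mathbf m+\mathbf m')\ge N(\mathbf m)+N(\mathbf m'). \tag{1}$$
Put
$$T_k=\inf\{t:N(\mathbf M(t))\ge k\},\qquad \mathrm{cv}(T)=\mathrm{s.d.}(T)/\mathbb ET.$$
Logarithms are natural.

### 1.2 How variable can $T_k$ be?

The known uniform bounds, proved in [1] and restated as Proposition 3 of [2], are $\mathrm{cv}(T_k)\le k^{-1/2}$ for spanning trees and $\mathrm{cv}(T_k)=O(k^{-1/6})$ for triangles. Section 4 of [2] poses the question of such bounds for other structures.

Here is the obstruction. Take $k-1$ hubs, each with very many leaves and total weight $r$, and count $r$-stars. If $r\gg\log k$, every hub supplies its first star near time 1 and its second near time 2. In between, the count stays at $k-1$, and a single edge elsewhere can decide when the $k$th copy arrives. We develop this example and show that it is extremal in several respects.

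**The size of the failure.** When the network and structure vary with $k$, we identify all possible limit laws of $T_k/\mathbb ET_k$. All of them occur for Hamilton cycles, and the largest limiting value of $\mathrm{cv}(T_k)$ is about $0.32$ (section 3).

**The size of the structure.** Stars with $\lceil12\log k\rceil$ edges already fail. Structures with at most $r$ edges per copy satisfy $\mathrm{cv}^2(T_k)\le16\cdot2^r/k$, so the logarithmic order cannot be lowered. For triangles, this replaces the exponent $1/6$ by the optimal $1/2$ (section 4).

**The number of bad values of $k$.** For any one network and structure, the values of $\mathrm{cv}^2(T_k)$ over $K<k\le2K$ sum to at most $\log2$ (section 2).

The inequality behind the last statement also proves the conjecture on $k$-edge-connectivity in section 1.3 of [1]. Related work is discussed in section 5.

## 2 Consecutive stopping times

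Call a set $\mathcal A$ of multigraphs *increasing* if it is closed under adding edges. We will use the following lemma, proved at the end of this section.

**Lemma 1** *Let $\mathcal A,\mathcal B$ be nonempty increasing sets, with $\mathbf 0\notin\mathcal A$, such that $\mathbf m+e\in\mathcal A$ implies $\mathbf m\in\mathcal B$. Let $T$ and $S$ be the times at which $\mathbf M$ enters $\mathcal A$ and $\mathcal B$. Then*
$$\frac{\mathbb ES^2}{\mathbb ET^2}\le\frac{1-\mathrm{cv}^2(T)}{1+\mathrm{cv}^2(T)}. \tag{2}$$
*In particular $\mathrm{cv}(T)\le1$.*

### 2.1 Most values of $k$

**Proposition 1** *For every network, every structure and every $K\ge1$,*
$$\sum_{k=K+1}^{2K}\mathrm{cv}^2(T_k)\le\log2. \tag{3}$$
*For $0<\varepsilon\le1$, at most $2+\varepsilon^{-1}\log\varepsilon^{-1}$ integers $k\ge1$ have $\mathrm{cv}^2(T_k)\ge\varepsilon$.*

A network with one edge has $\mathrm{cv}^2(T_k)=1/k$, so the constant $\log2$ is optimal.

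*Proof.* Write $s_k=(\mathbb ET_k^2)^{1/2}$. By (1), Lemma 1 applies to $T=T_k$ and $S=T_{k-1}$. Since $(1-v)/(1+v)\le\exp(-2v)$ for $0\le v\le1$,
$$\mathrm{cv}^2(T_k)\le\log(s_k/s_{k-1}),\qquad k\ge2. \tag{4}$$
Collecting copies afresh after time $T_j$ shows that
$$T_{j+k}\le T_j+T_k', \tag{5}$$
where $T'_k$ is distributed as $T_k$. Hence $s_{j+k}\le s_j+s_k$. Summing (4) and using $s_{2K}\le2s_K$ gives (3).

Suppose $k\ge2$ and $\mathrm{cv}^2(T_k)\ge\varepsilon$. Then (4) gives $\varepsilon\le s_1/s_{k-1}$, and so
$$\sum_{j=2}^{k-1}\mathrm{cv}^2(T_j)\le\log(s_{k-1}/s_1)\le\log\varepsilon^{-1}.$$
At most $\varepsilon^{-1}\log\varepsilon^{-1}$ terms of this sum can reach $\varepsilon$. This holds for every such $k$, which proves the second assertion. ∎

### 2.2 Edge-connectivity and paths

Write $\mathbf m(C)=\sum_{e\in C}m_e$.

**Proposition 2** *Let $\mathcal C$ be a nonempty collection of nonempty edge-sets, and let $b_C\ge k\ge1$ be integers. Then*
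$$T=\inf\{t:\mathbf M(t)(C)\ge b_C\ \text{ for all }C\in\mathcal C\}$$
*satisfies $\mathrm{cv}(T)\le k^{-1/2}$.*

In a connected network, take $\mathcal C$ to be the cuts and $b_C=k$. Then $T$ is the time to become $k$-edge-connected, which settles the conjecture of [1]. If we take only the cuts separating two given vertices, Menger's theorem makes $T$ the time to observe $k$ edge-disjoint paths between them, the stopping time (28) of [2]. In both cases a single edge gives equality.

*Proof.* Let $\mathcal A$ be the set defining $T$, and define $\mathcal B$ and $S$ by replacing each $b_C$ with $b_C-1$.

Suppose $\mathbf m\notin\mathcal A$ and $\mathbf m+e\in\mathcal A$. The process first enters $\mathcal A$ at time $t$, by the jump $\mathbf m\to\mathbf m+e$, exactly when $\mathbf M(t-)=\mathbf m$ and a copy of $e$ arrives at $t$. There is no further condition on the past, because $\mathcal A$ is increasing. So, given $T$ and this jump, the earlier arrival times are independent and uniform on $[0,T]$.

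Choose, as a function of $\mathbf m$, a set $C$ with $\mathbf m(C)<b_C$. Necessarily $\mathbf m(C)=b_C-1$, so $S$ is at least the largest of these $b_C-1$ arrival times. The maximum of $j$ independent Uniform$[0,1]$ variables has second moment $j/(j+2)$. Therefore
$$\mathbb ES^2\ge\frac{k-1}{k+1}\,\mathbb ET^2,$$
and (2) gives $\mathrm{cv}^2(T)\le1/k$. ∎

*Proof of Lemma 1.* An increasing set has finitely many minimal elements, so we may truncate multiplicities and treat $\mathbf M$ as a finite Markov chain. Put
$$h(\mathbf m)=\mathbb E_{\mathbf m}T,\qquad\tilde h(\mathbf m)=\mathbb E_{\mathbf m}S,\qquad\Delta_e(\mathbf m)=h(\mathbf m)-h(\mathbf m+e)\ge0.$$
The first-step equation says that $\sum_ew_e\Delta_e=1$ outside $\mathcal A$, and the sum vanishes on $\mathcal A$. As in section 1.1 of [1], the quadratic variation of the martingale $t\wedge T+h(\mathbf M(t))$ gives
$$\operatorname{var}T=\int_0^\infty\mathbb E\sum_ew_e\Delta_e^2(\mathbf M(t))\,dt.$$

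Run the chains from $\mathbf m$ and $\mathbf m+e$ with the same arrivals. When the second is in $\mathcal A$, the first is in $\mathcal B$. So $\tilde h(\mathbf m)\le h(\mathbf m+e)$, that is, $\Delta_e\le h-\tilde h$. It follows that $\sum_ew_e\Delta_e^2\le h-\tilde h$, and by the Markov property
$$\operatorname{var}T\le\int_0^\infty\big(\mathbb E(T-t)^+-\mathbb E(S-t)^+\big)\,dt=\tfrac12\big(\mathbb ET^2-\mathbb ES^2\big).$$
This rearranges to (2). ∎

## 3 Stars and Hamilton cycles

A random variable $X\ge0$ has *increasing failure rate average* (is IFRA) if $\mathbb P(X>t)^{1/t}$ is nonincreasing in $t>0$. Call a law *admissible* if it is IFRA, has mean 1, and is supported in $[a,2a]$ for some $a>0$.

For $\xi_\lambda$ exponential with rate $\lambda$, define
$$Y_\lambda=\min(2,\max(1,\xi_\lambda)),\qquad\sigma_*=\sup_{\lambda>0}\mathrm{cv}(Y_\lambda).$$
At $\lambda=\log2$ the first two moments are $1+1/(4\lambda)$ and $1+1/(2\lambda^2)$, so $\sigma_*>0.319$. Numerically $\sigma_*\approx0.32$.

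**Proposition 3**

*(a) Let the network and the structure depend arbitrarily on $k$. As $k\to\infty$, every subsequential weak limit of $T_k/\mathbb ET_k$ is admissible.*

*(b) Every admissible law is the limit of $T_k/\mathbb ET_k$ for Hamilton cycles, on some sequence of networks with $\max_vw_v\le3\min_vw_v$. Whenever $r(k)/\log k\to\infty$, it is also the limit for $r(k)$-stars on some sequence of networks.*

*(c) For each $k$, the supremum of $\mathrm{cv}(T_k)$ over all networks and structures equals its supremum for Hamilton cycles over all Hamiltonian networks. This supremum tends to $\sigma_*$ as $k\to\infty$.*

So for large $k$, the time $T_k$ always determines its mean to within a factor $2+o(1)$, with high probability. For Hamilton cycles it cannot be confined uniformly to any narrower window $[a,(2-\varepsilon)a]$.

### 3.1 Constraints on a limit

We use a theorem of Birnbaum, Esary and Marshall [4]. If finitely many components have independent exponential lifetimes, then the time at which the set of failed components enters a given nontrivial increasing family is IFRA.

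**Lemma 2** *Each $T_k$ is IFRA. If IFRA variables converge weakly to a finite limit, then the limit is IFRA and all moments converge.*

*Proof.* The defining monotonicity passes to a weak limit at continuity points, and then everywhere by right-continuity. By tightness, some $t_0$ has $\mathbb P(X_n>t_0)\le\exp(-1)$ for all $n$. Then $\mathbb P(X_n>t)\le\exp(-t/t_0)$ for $t\ge t_0$, so moments converge.

For the first assertion, give every arrival an independent uniform label from $\{1,\dots,n\}$, where $n\ge k$. On each edge keep only the first arrival with each label. The retained times are independent exponentials, so by [4] the time at which they supply $k$ copies is IFRA. This time equals $T_k$ with probability tending to 1 as $n\to\infty$. ∎

*Proof of (a).* By Lemma 2 a limit is IFRA with mean 1. By (3) with $K=\lfloor k/2\rfloor$, there is $j=j(k)$ with $j\le k\le2j$ and $\mathrm{cv}^2(T_j)\le(\log2)/K$. By (5),
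$$T_j\le T_k\le T_j+T_j'.$$
Pass to a further subsequence along which $\mathbb ET_j/\mathbb ET_k\to a\in[1/2,1]$. Both $T_j/\mathbb ET_k$ and $T_j'/\mathbb ET_k$ tend to $a$ in probability. So the limit is supported in $[a,2a]$. ∎

### 3.2 The construction with stars

**Lemma 3** *Fix $k\ge1$ and $r\ge2$. Consider a finite nonempty sum of independent counting processes of the following types:*

- *(A) $\lfloor\Pi(t)/r\rfloor$, where $\Pi$ is a Poisson process of rate $r$;*
- *(B) the minimum of $r$ independent Poisson processes with any positive rates;*
- *(C) a Poisson process with any positive rate.*

*The time at which the sum reaches $k$ is a weak limit of times $T_k$ for $r$-stars.*

*Proof.* Use a disjoint union of stars, one for each summand, so that $N$ is the sum of their separate counts.

For (A), take $n$ edges of weight $r/n$. With probability tending to 1 as $n\to\infty$, the first $kr$ arrivals fall on distinct edges. The count then equals $\lfloor\Pi(t)/r\rfloor$ until it reaches $k$.

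For (B), take exactly $r$ edges with the given rates. For (C), take $r$ edges and let $r-1$ of the weights tend to infinity. ∎

Write $I_j(t)=t-j-j\log(t/j)$, which is positive for $t\ne j$. For a Poisson process $\Pi$ of rate $r$, the Chernoff bounds are
$$\begin{aligned}\mathbb P(\Pi(t)\le jr)&\le\exp(-rI_j(t)),&&t>j,\\ \mathbb P(\Pi(t)\ge jr)&\le\exp(-rI_j(t)),&&t<j.\end{aligned} \tag{6}$$

*Proof of (b) for stars.* By scaling and Lemma 2, it is enough to obtain $T_k\to X$ in law for a given IFRA variable $X$ with values in $[1,2]$.

The function $\ell(t)=-t^{-1}\log\mathbb P(X>t)$ is nondecreasing from $[1,2)$ to $[0,\infty]$. At its continuity points it is therefore a limit of finite sums $\sum_j\lambda_j1_{\{t\ge t_j\}}$, with $\lambda_j>0$ and $t_j\in[1,2)$. By a diagonal argument we may assume that $\ell$ is such a sum. This means that
$$X\overset{d}{=}\min\Big(2,\ \min_j\max(t_j,\xi_j)\Big),$$
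where the $\xi_j$ are independent exponentials of rates $\lambda_j$.

Take $k-1$ processes of type (A). For each $j$ add one of type (B), with one rate equal to $\lambda_j$ and $r-1$ rates equal to $(\log r)/t_j$. As $r\to\infty$, the first jump time of this last process converges in law to $\max(t_j,\xi_j)$.

Let $U$ be the first time that a type (A) process makes its second jump or a type (B) process makes its first. Let $U'$ be the time by which every type (A) process has jumped. The time $T$ at which the sum reaches $k$ satisfies
$$U\le T\le\max(U,U').$$

Because $r/\log k\to\infty$, (6) and a union bound show that, with probability tending to 1, all the first jumps of type (A) occur at time $1+o(1)$ and all the second jumps at time $2+o(1)$. So $U\to X$ in law and $U'\to1$ in probability. Since $X\ge1$, we get $T\to X$ in law. Now apply Lemma 3 for each $k$. ∎

### 3.3 From any structure to Hamilton cycles

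The next lemma, with Lemma 2, completes (b) and gives the first assertion of (c).

**Lemma 4** *For every network, structure and $k$, the time $T_k$ is a weak limit of times to observe $k$ edge-disjoint Hamilton cycles in networks with $\max_vw_v\le3\min_vw_v$.*

*Proof.* We use a standard form of the exclusive-or gadget of Garey, Johnson and Tarjan [6]. Given two vertex-disjoint edges $uu'$ and $vv'$ of a multigraph, replace them by paths $ua_1a_2a_3a_4u'$ and $vb_1b_2b_3b_4v'$. Then add four paths $a_ic_ib_i$, called *rungs*.

A Hamilton cycle must contain every rung. So from the first path it uses either $\{ua_1,a_2a_3,a_4u'\}$ or $\{a_1a_2,a_3a_4\}$, and similarly from the second. Using the same pattern on both paths would close a 6-cycle. Opposite patterns give a single path through all twelve new vertices, joining either $u$ to $u'$ or $v$ to $v'$.

Thus the new Hamilton cycles correspond bijectively to the old ones that use exactly one of $uu'$ and $vv'$. Say that we have *tied* these two edges. In later ties they are represented by $ua_1$ and $vb_1$.

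A *bundle* is a pair of vertices joined by parallel edges. Take the following vertex-disjoint bundles:

- one with edges $s_F$, for $F\in\mathcal F$;
- for each $F\in\mathcal F$, one with edges $z_F$ and $z_F'$;
- for each $e\in\mathcal E$, one with an edge $x_e$ and edges $y_{e,F}$ for all $F\not\ni e$.

Join the bundles in a ring by single *link* edges. A Hamilton cycle of the ring consists of all the links and one edge from each bundle. Now tie $z_F$ to $s_F$ and to every $y_{e,F}$. Each bundle keeps at most one of its original edges, so the resulting graph is simple.

A Hamilton cycle selects exactly one $s_F$. The ties force it to use $y_{e,F'}$ precisely when $F'=F$. Hence it uses $x_e$ precisely when $e\in F$. Conversely, every $F$ gives a consistent choice, and so a Hamilton cycle.

Give $x_e$ weight $w_e$, give the links and the rung edges weight $n^2$, and give all other edges weight $n$. Every vertex meets one or two edges of weight $n^2$, so the condition on $w_v$ holds for large $n$.

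Identify the arrivals on $x_e$ with those on $e$. Let $U_n$ be the time by which all the remaining edges have multiplicity at least $k$. The time to observe $k$ edge-disjoint Hamilton cycles lies between $T_k$ and $\max(T_k,U_n)$, and $U_n\to0$ in probability. ∎

### 3.4 The extremal law

The variables $T_k/\mathbb ET_k$ are tight. So by (a), (b) and Lemma 2, the supremum in (c) converges to the supremum of $\mathrm{cv}(X)$ over IFRA variables $X$ with values in $[1,2]$. These include every $Y_\lambda$.

Given a nonconstant such $X$, choose $\lambda$ with $\mathbb EY_\lambda=\mathbb EX$. On $[1,2)$ put
$$d(t)=\mathbb P(X>t)-\mathbb P(Y_\lambda>t)=\exp(-t\ell(t))-\exp(-t\lambda).$$
This function has integral zero. Since $\ell$ is nondecreasing, $d$ is nonnegative before some $t_0$ and nonpositive after it. Therefore
$$\mathbb EX^2-\mathbb EY_\lambda^2=2\int_1^2(t-t_0)\,d(t)\,dt\le0.$$
So $\mathrm{cv}(X)\le\sigma_*$, and Proposition 3 is proved. ∎

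## 4 Structures of bounded size

How many edges does a badly behaved structure need? Let $V(k,r)$ be the supremum of $\mathrm{cv}^2(T_k)$ over all networks and all structures whose members have at most $r$ edges. Put
$$\beta_*=\tfrac14\exp(4/\mathrm e)=1.0889\ldots$$

**Proposition 4** *For each $1<\beta<\beta_*$ there is $c_\beta>0$ such that, for all $k\ge1$ and $r\ge2$,*
$$c_\beta\min\Big(1,\frac{\beta^r}{k}\Big)\le V(k,r)\le\frac{16(2^r-1)}{k}.$$
*The lower bound already holds for $r$-stars.*

Since $\exp(1/12)<\beta_*$, the quantity $V(k,r)$ is bounded away from zero when $r\ge12\log k$. It tends to zero when $2^r=o(k)$. For triangles,
$$k^{-1/2}\le\sup_{\text{networks}}\mathrm{cv}(T_k)\le11\,k^{-1/2}.$$
The left inequality comes from a single triangle with two of its weights tending to infinity.

### 4.1 The lower bound

We return to the hubs, now allowing a small fraction of them to be early or late. The constant $\beta_*$ balances these two risks: $I_1(4/\mathrm e)=I_2(4/\mathrm e)=\log\beta_*$. Choose $1<a<4/\mathrm e<b<2$ such that both $I_1(a)$ and $I_2(b)$ are at least $\log\beta$. Set
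$$C=\frac2{2-b},\qquad\delta=\frac{b-a}{4b},\qquad L=\lceil Ck\beta^{-r}/\delta\rceil.$$
We will find times of the kind in Lemma 3 for which the supremum of $\mathrm{cv}^2$ is at least $\delta^3/(72L)$. By Lemmas 2 and 3 this is enough, because $L\le(1+C/\delta)\max(1,k\beta^{-r})$.

If $L>k/2$, one process of type (C) gives $\mathrm{cv}^2=1/k>1/(2L)$. So assume $K:=k-L\ge k/2$.

Let $Y$ be a process of type (A). For $j\ge2$ we have $I_j(b)\ge I_2(b)+(j-2)\log(2/b)$, so (6) gives
$$\mathbb P(Y(a)=0)\le\beta^{-r},\qquad\mathbb E(Y(b)-1)^+\le\sum_{j\ge2}\exp(-rI_j(b))\le C\beta^{-r}.$$
Let $Q$ be the sum of $K$ independent copies of $Y$. Both $(K-Q(a))^+$ and $(Q(b)-K)^+$ have mean at most $\delta L$. By Markov's inequality,
$$\mathbb P(Q(a)\le k-2L)\le\delta,\qquad\mathbb P(Q(b)\ge k)\le\delta. \tag{7}$$

Add an independent Poisson process $\Pi_0$ of rate $\rho\ge0$. Let $T^\rho$ be the time at which $Q+\Pi_0$ reaches $k$, and put $f(\rho)=\mathbb E(T^\rho\wedge b)$. By (7), $f(0)\ge b(1-\delta)$.

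At rate $\rho_1=2L/\delta$, the $2L$th point of $\Pi_0$ arrives at mean time $\delta$, and so arrives after time $a$ with probability at most $\delta$. With (7) this gives $f(\rho_1)\le a+2\delta b$. Hence
$$f(0)-f(\rho_1)\ge\delta b. \tag{8}$$

The Cramér–Rao argument turns this change of mean into variance. Given $\Pi_0(b)$, the law of $T^\rho\wedge b$ does not depend on $\rho$. Differentiating the Poisson probabilities, and noting that truncation does not increase variance, we get
$$|f'(\rho)|=\rho^{-1}\big|\operatorname{cov}(T^\rho\wedge b,\ \Pi_0(b))\big|\le\sqrt{b/\rho}\ \,\mathrm{s.d.}(T^\rho).$$
Integrating over $(0,\rho_1)$ and using (8),
$$\sup_{\rho>0}\operatorname{var}T^\rho\ge\frac{\delta^2b}{4\rho_1}\ge\frac{\delta^3}{8L}.$$

Finally, $Q\ge k$ once its $K$ underlying Poisson processes have $r(k+K)$ points in total. So $\mathbb ET^\rho\le(k+K)/K\le3$, and $\sup_{\rho>0}\mathrm{cv}^2(T^\rho)\ge\delta^3/(72L)$. ∎

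### 4.2 The upper bound

Write $R=2^r-1$ and $\mu(t)=\mathbb EN(\mathbf M(t))$. In the example above, $\mu$ is almost flat over an interval. The main step is to limit how flat it can be. We state two lemmas and prove them afterwards.

**Lemma 5** *If every member of $\mathcal F$ has at most $r$ edges, then $\mu(t)\le R\,t\mu'(t)$ for all $t>0$.*

**Lemma 6** *For every structure and every real $\theta\ne0$,*
$$\log\mathbb E\exp\big(\theta N(\mathbf M(t))\big)\le\theta\,\mu(g(\theta)t),\qquad\text{where }g(\theta)=(\mathrm e^\theta-1)/\theta.$$

Choose $\tau$ with $\mu(\tau)=k$, and put $\eta=R/k$. By Lemma 5, $t^{-1/R}\mu(t)$ is nondecreasing. So $\mu(c\tau)\le c^{1/R}k$ for $c\le1$, and the reverse inequality holds for $c\ge1$.

For $0<x<1$, comparing power series gives $g(x)\le(1-x/2)^{-1}$, and so $g(x)(1-x)\le1-x/2$. Lemma 6 with $\theta=x$ yields
$$\mathbb P(T_k\le(1-x)\tau)\le\exp\Big(xk\big[(1-x/2)^{1/R}-1\big]\Big)\le\exp\Big(-\frac{x^2}{2\eta}\Big).$$
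For $x>0$ we have $g(-x)\mathrm e^x\ge\mathrm e^{x/2}$. Lemma 6 with $\theta=-x$ yields
$$\mathbb P(T_k>\mathrm e^x\tau)\le\exp\Big(xk\big[1-\mathrm e^{x/(2R)}\big]\Big)\le\exp\Big(-\frac{x^2}{2\eta}\Big).$$
Integrate the two tails, using $\mathrm e^x-1\le x\mathrm e^x$ and then $2x\le4\eta+x^2/(4\eta)$:
$$\mathbb E\Big(\frac{T_k}\tau-1\Big)^2\le\int_0^\infty2x\,(1+\mathrm e^{2x})\,\mathrm e^{-x^2/(2\eta)}\,dx\le2\eta+4\eta\,\mathrm e^{4\eta}. \tag{9}$$

Write $v=\mathrm{cv}^2(T_k)$. By Lemma 1, $v\le1$, so we may assume $\eta\le1/16$. The right side of (9) is then at most $8\eta$. The left side is at least
$$\min_c\mathbb E(cT_k-1)^2=\frac v{1+v}\ge\frac v2.$$
So $v\le16\eta$, as required. ∎

*Proof of Lemma 5.* Adding a whole member of $\mathcal F$ always increases $N$. We add its edges one at a time, and compare the intermediate multigraphs with $\mathbf M=\mathbf M(t)$ by a second moment estimate.

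Put $\lambda_e=tw_e$. For an edge-set $A$ write $\lambda_A=\prod_{e\in A}\lambda_e$ and $M_A=\prod_{e\in A}M_e$. Let $D_e(\mathbf m)=N(\mathbf m+e)-N(\mathbf m)\in\{0,1\}$, so that
$$t\mu'(t)=\sum_e\lambda_e\,\mathbb ED_e(\mathbf M). \tag{10}$$

Fix a maximum packing of each multigraph. Let $p_F$ be the expected number of times $F$ occurs in the packing of $\mathbf M$. Then $\sum_Fp_F=\mu(t)$, and for nonempty $A$,
$$\sum_{F\supseteq A}p_F\le\mathbb E\min_{e\in A}M_e\le\mathbb EM_A=\lambda_A. \tag{11}$$

Order $\mathcal E$, and let $F_e$ be the set of edges of $F$ that precede $e$. By (1),
$$1\le N(\mathbf M+F)-N(\mathbf M)=\sum_{e\in F}D_e(\mathbf M+F_e).$$
The law of $\mathbf M+A$ has density $M_A/\lambda_A$ with respect to the law of $\mathbf M$. Take expectations, multiply by $p_F$ and sum, to get
$$\mu(t)\le\sum_e\mathbb E[D_e(\mathbf M)Z_e],\qquad Z_e:=\sum_{F\ni e}p_F\,\frac{M_{F_e}}{\lambda_{F_e}}. \tag{12}$$

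Since $\mathbb E(M_f/\lambda_f)^2=1+1/\lambda_f$ for every edge $f$, independence and (11) give
$$\begin{aligned}\mathbb EZ_e^2&=\sum_{F,F'\ni e}p_Fp_{F'}\sum_{A\subseteq F_e\cap F'_e}\lambda_A^{-1}\\&\le\sum_{F\ni e}p_F\sum_{A\subseteq F_e}\lambda_A^{-1}\sum_{F'\supseteq A\cup\{e\}}p_{F'}\ \le\ \lambda_e\sum_{F\ni e}p_F\,2^{|F_e|}.\end{aligned}$$
Now $\sum_{e\in F}2^{|F_e|}=2^{|F|}-1\le R$, so $\sum_e\lambda_e^{-1}\mathbb EZ_e^2\le R\mu(t)$. Applying Cauchy–Schwarz to (12), and using (10), gives $\mu(t)^2\le t\mu'(t)\cdot R\mu(t)$. ∎

*Proof of Lemma 6.* For $0\le s\le t$ define
$$u(s,\mathbf m)=\mathbb EN\big(\mathbf m+\mathbf M(g(\theta)(t-s))\big).$$
The increments $d_e=u(s,\mathbf m+e)-u(s,\mathbf m)$ lie in $[0,1]$, and $\partial_su=-g(\theta)\sum_ew_ed_e$. As $u$ grows at most linearly in $\mathbf m$, we may differentiate to get
$$\frac d{ds}\,\mathbb E\,\mathrm e^{\theta u(s,\mathbf M(s))}=\mathbb E\Big[\mathrm e^{\theta u}\sum_ew_e\big(\mathrm e^{\theta d_e}-1-(\mathrm e^\theta-1)d_e\big)\Big].$$
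Each summand is nonpositive by convexity. Comparing $s=t$ with $s=0$ gives the result. ∎

## 5 Final remarks

### 5.1 Earlier work

The closest results are those of Aldous [1], and we know of no later improvement of them. The variance identity used for Lemma 1 is his. He bounds the increments $\Delta_e$ by their maximum over all states, whereas we integrate the state-dependent bound $h-\tilde h$.

The IFRA class was introduced in [4], where it is also shown that every IFRA law is a limit of lifetimes of systems with exponential components. What Proposition 3 adds is the factor-two constraint that comes from counting many copies, and the fact that there is no other constraint. Lemma 4 is in the spirit of Valiant's universality results for Hamilton cycles [8].

Inequality (11) says that the weights $p_F$ are *spread*, in the sense used in the theory of thresholds [5]. Estimating the second moment of a planted spread set is an idea found in [7]. Lemma 6 is a two-sided Poisson variant of the bicriterion inequality of Alon et al. [3], who treat upper tails of monotone Lipschitz functions of Bernoulli variables by the entropy method.

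### 5.2 What remains open

Proposition 4 places the critical size between about $1.44\log k$ and $11.74\log k$. We have not determined the constant, or whether hubs give the flattest possible mean $\mu$.

Among large structures, we have not decided the case of perfect matchings in general networks.

Finally, Proposition 2 shows that the time to observe $k$ edge-disjoint paths is concentrated. It does not address the separate conjecture in [2] that, under further assumptions, the mean first passage time can be estimated by then.
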